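# A Short Convergence Proof for an Inexact Sequential Convex Programming Scheme in the Penalty Function Framework

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the global convergence theorem of Tran Dinh, Necoara and Diehl for an inexact sequential convex programming (SCP) scheme. The scheme minimizes $g+h\circ F$, assumed bounded below, over a closed convex set. Here $g$ is closed and convex, $h$ is convex and Lipschitz, and $F$ has a Lipschitz Jacobian. Two inequalities for the convex model yield the original descent estimate and, under the usual qualification for the subdifferential sum rule, the stationarity of every limit point. If the initial sublevel set is bounded and the first tolerance is small, the iterates are bounded, their limit set is connected, and they converge whenever this set is finite. The original statement also asserts connectedness without any boundedness hypothesis. We show that this clause is false, and prove it for bounded limit sets.**

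## I. Introduction

Model predictive control of a network with nonlinear dynamics leads to large nonconvex programs. A practical approach is to penalize the nonlinear constraints, linearize them inside the penalty, and pass the resulting convex problem to a decomposition method. Since such a method is stopped after finitely many steps, the outer iteration has to tolerate errors. Tran Dinh, Necoara and Diehl proposed a scheme of this kind in [12]. Their main result, Theorem 1 of that paper, describes its global convergence.

The scheme descends from Nesterov's modified Gauss–Newton method [6] and from its extension by Tran Dinh and Diehl [11], whose Theorem 3.1 is the error-free version of the result. The proof in [12] draws on four lemmas and a theorem of Ostrowski [7], and leaves the passage to the limit to the reader. Shorter arguments are known for parts of the theorem. Drusvyatskiy and Paquette in [3, Prop. 3.3] derived the descent estimate for exact steps from strong convexity. Razaviyayn et al. in [8, Thm. 1] proved stationarity for exact upper-bound minimization by passing to the limit in function values. Drusvyatskiy et al. in [2] obtained stationarity, also for inexact steps, from Ekeland's principle. Jauhiainen et al. in [5] took limits of subgradients for a related inexact method. In [3], [5] and [8], the arguments just mentioned are given for iterations that never increase the objective, which the scheme of [12] may do.

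*Contribution:* We derive the theorem from two inequalities for the convex model. A single comparison point in these inequalities is left free. Setting it equal to the current iterate gives descent, and keeping it fixed gives stationarity. The remaining claims follow because the polygonal path through the iterates is connected. The only results quoted in the proof are the sum and chain rules of convex analysis. The individual devices are known and are credited in Section IV; the simplification lies in how they are combined. We also show that the connectedness clause of [12, Thm. 1] fails for unbounded limit sets, so it can be proved only in a corrected form.

*Paper outline:* Section II recalls where the problem comes from. Section III contains the scheme, the theorem and its complete proof. Section IV compares them with earlier work. Section V gives three examples showing that the restrictions in the theorem cannot be dropped.

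## II. Motivation: penalized control problems over networks

In [12], a finite-horizon control problem for coupled subsystems is written as

$$\min_{x_i\in X_i}\ \sum_i g_i(x_i)\quad\text{s.t.}\quad Ax=b,\quad F_i(x_i)=0\ \ \forall i.$$

The costs $g_i$ and the sets $X_i$ are convex. The linear equation describes the coupling, and the maps $F_i$ describe the local dynamics. Moving the nonlinear equations into a penalty term, such as $h=\rho\|\cdot\|_1$, gives

$$\phi^*:=\inf_{x\in\Omega}\ \{\phi(x):=g(x)+h(F(x))\},\tag{1}$$

where $\Omega=\{x\in\prod_iX_i\mid Ax=b\}$. Separability matters for solving the subproblems but plays no role in the convergence of the outer iteration. We therefore work with (1) directly.

## III. Sequential convex programming and its global convergence

Norms are Euclidean, $\mathcal N_\Omega$ denotes the normal cone of $\Omega$, and $\mathcal L_\phi(\alpha)=\{x\in\Omega\mid\phi(x)\le\alpha\}$.

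*Assumption 1:*

1. The set $\Omega\subseteq\mathbb R^n$ is closed and convex, the function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex, and $\phi^*$ is finite.
2. The function $h:\mathbb R^m\to\mathbb R$ is convex and $L_h$-Lipschitz. The map $F$ is differentiable on a convex set $\mathcal D\supseteq\Omega$, and $F'$ is $L_{F'}$-Lipschitz there. We put $M:=L_hL_{F'}>0$.
3. The set $\Omega$ meets the interior of $\operatorname{dom}g$.

Item 3 is automatic for real-valued $g$. The proof in [12] relies on it as well: there $g$ is finite on $\mathcal D$, and the hypothesis of its Lemma 4 places the starting point in the interior of $\mathcal D$.

### A. Optimality condition

As in [12], a point $x\in\Omega$ is *stationary* if

$$0\in\partial g(x)+F'(x)^T\partial h(F(x))+\mathcal N_\Omega(x).\tag{2}$$

The convex model of $\phi$ at $x$, with parameter $\beta>0$, is

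$$q(u;x,\beta)=g(u)+h\big(F(x)+F'(x)(u-x)\big)+\frac\beta2\|u-x\|^2 .$$

We use two rules of convex analysis [9, Thms. 23.8 and 23.9]. The subdifferential of a sum of two proper convex functions is the sum of their subdifferentials if the domain of one meets the interior of the domain of the other. For finite convex $h$, the subdifferential of $u\mapsto h(Bu+c)$ is $B^T\partial h(Bu+c)$.

By these rules and item 3, the right-hand side of (2) is the subdifferential at $x$ of $q(\cdot;x,\beta)$ plus the indicator function of $\Omega$. Hence *$x$ is stationary whenever it minimizes $q(\cdot;x,\beta)$ over $\Omega$.*

### B. The scheme and its convergence

ALGORITHM 1 (SCP scheme of [12]).

**Initialization:** Take $\mu\in(0,1)$, $x^0\in\Omega\cap\operatorname{dom}g$ and $\varepsilon_0>0$.

**Iteration:** For $k=0,1,\dots$:

*Step 1.* Pick $\beta_k\in[M,2M]$ and put $q_k=q(\cdot;x^k,\beta_k)$.

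*Step 2.* Find $x^{k+1}\in\Omega$ such that, for some $\xi^k\in\partial q_k(x^{k+1})$,

$$(\xi^k)^T(u-x^{k+1})\ge-\varepsilon_k\qquad\forall u\in\Omega.\tag{3}$$

*Step 3.* Put $e_k=\|x^{k+1}-x^k\|$ and $\varepsilon_{k+1}=\min\{\varepsilon_k,\frac{\mu M}{2}e_k^2\}$.

**End.**

In [12], $\varepsilon_0$ is required to be sufficiently small, and the loop stops once $e_k$ falls below a threshold. The convergence theorem concerns the infinite sequence obtained when this test is switched off.

*Lemma 1:* Under Assumption 1, for all $k\ge0$ and $u\in\Omega$,

$$\phi(u)\le q_k(u),\quad\text{with equality at }u=x^k,\tag{4}$$

$$q_k(x^{k+1})+\frac M2\|u-x^{k+1}\|^2\le q_k(u)+\varepsilon_k.\tag{5}$$

*Proof:* By Taylor's formula, $F(u)$ is within $\frac12L_{F'}\|u-x^k\|^2$ of its linearization at $x^k$. Since $h$ is $L_h$-Lipschitz and $\beta_k\ge M$, we get (4). Strong convexity of $q_k$ gives

$$q_k(u)\ge q_k(x^{k+1})+(\xi^k)^T(u-x^{k+1})+\frac M2\|u-x^{k+1}\|^2,$$

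and (3) turns this into (5). ∎

*Theorem 1:* Let Assumption 1 hold, let $\{x^k\}$ be generated by Algorithm 1, and let $\Lambda$ be its set of limit points.

**(a)** For every $k\ge0$,

$$\phi(x^k)-\phi^*\ge\frac{(1-\mu)M}{2}\sum_{j=k}^\infty e_j^2-\varepsilon_k.\tag{6}$$

In particular, $\|x^{k+1}-x^k\|\to0$.

**(b)** Every point of $\Lambda$ is stationary.

**(c)** If $\Lambda$ is nonempty and bounded, then it is connected and $\{x^k\}$ is bounded. If $\Lambda$ is nonempty and finite, then $\{x^k\}$ converges to a stationary point.

**(d)** If $\mathcal L_\phi(\phi(x^0))$ is bounded, there is $\bar\varepsilon>0$, depending only on the problem and $x^0$, such that $\{x^k\}$ is bounded whenever $\varepsilon_0<\bar\varepsilon$. In that case $\Lambda$ is nonempty and bounded, so (c) applies.

*Proof:* (a) Put $V_k=\phi(x^k)+\varepsilon_k$. Step 3, (4), and (5) with $u=x^k$ give

$$V_{k+1}+\frac{(1-\mu)M}{2}e_k^2\ \le\ q_k(x^{k+1})+\frac M2e_k^2\ \le\ V_k.\tag{7}$$

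Summing and using $V_j\ge\phi^*$ proves (6). Thus $e_k\to0$, and $\varepsilon_k\to0$ by Step 3.

(b) Let $x^k\to x^*$ along a subsequence. Then $x^*\in\Omega$, and $x^{k+1}\to x^*$ along the same subsequence. For fixed $u\in\Omega$, (4) and (5) give

$$\phi(x^{k+1})\le q(u;x^k,2M)+\varepsilon_k.$$

Since $\phi$ is lower semicontinuous and $h,F,F'$ are continuous, the limit yields $\phi(x^*)\le q(u;x^*,2M)$. Equality holds at $u=x^*$. So $x^*$ minimizes its own model over $\Omega$ and is stationary.

For the last two parts, let $\Gamma_k=\bigcup_{j\ge k}[x^j,x^{j+1}]\subseteq\Omega$ be the polygonal path starting at $x^k$. Because it is connected, *$\Gamma_k$ lies in every open set that it meets and whose boundary it misses.*

(c) The set $\Lambda$ is compact. Let $C\ne\emptyset$ be open and closed in $\Lambda$, and choose a bounded open set $U\supseteq C$ with $\overline U\cap\Lambda=C$. The compact boundary of $U$ contains no limit point and $e_j\to0$, so only finitely many segments $[x^j,x^{j+1}]$ meet it. Every $\Gamma_k$ meets $U$, hence $\Gamma_k\subseteq U$ for large $k$. Therefore $\{x^k\}$ is bounded and $\Lambda=C$, which shows that $\Lambda$ is connected. A nonempty finite connected set is a single point, and a bounded sequence with one limit point converges.

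(d) Let $U$ be an open ball containing $\mathcal L_\phi(\phi(x^0))$, and let $S$ be its boundary. By compactness and lower semicontinuity,

$$\bar\varepsilon:=\inf_{\Omega\cap S}\phi-\phi(x^0)\in(0,+\infty].$$

By (4) and (7), the convex function $q_k$ is at most $V_k\le V_0$ at both ends of $[x^k,x^{k+1}]$, hence on the whole segment. By (4) again, $\phi\le\phi(x^0)+\varepsilon_0$ on $\Gamma_0$. If $\varepsilon_0<\bar\varepsilon$, then $\Gamma_0$ misses $S$ and so lies in $U$. ∎

*Remark 1:* If $\Omega$ is compact, (c) applies for every $\varepsilon_0$. If $\Lambda$ is unbounded, the argument for (c) still shows that it has no nonempty compact, relatively open subset.

*Remark 2:* The variant in [12] that also linearizes $g$ assumes that $\nabla g$ is $L_{g'}$-Lipschitz. With $M=L_{g'}+L_hL_{F'}$, Taylor's formula again gives (4), and the rest of the proof is unchanged.

## IV. Comparison with earlier statements and proofs

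### A. The statement

Inequality (6) is inequality (24) of [12], with the same constant. Part (b) is stronger than the original claim, since it needs no hypothesis on the sublevel set.

The statement in [12] asks that the sublevel set be "bounded from below". Its proof uses that this set is bounded, and we follow that reading in (d). The condition $\varepsilon_0<\bar\varepsilon$ makes explicit the smallness required in the original initialization. The symbol $\Omega^*$ denotes both the stationary points and the limit points in [12]. By (b), the final claim holds under either meaning.

One clause is not recovered as printed, namely that $\Lambda$ is always empty or connected. Example 1 below refutes it. Part (c) proves it whenever $\Lambda$ is bounded, which includes the setting of (d).

### B. The proof

The quantity $V_k$ comes from [12]. The use of strong convexity in (7) is as in [3], and the limit in function values is as in [8]. The separation argument in (c) is the classical one behind Ostrowski's theorem [7]. Estimating $\phi$ along a step goes back to [6] and [11, Lemma 2.5].

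The shortest alternative we know is to combine [3], [8] and [7] and adapt them to inexact steps. The proof above dispenses with several parts of that route:

- Descent and stationarity come from the same inequality (5), so the errors are handled once.
- Part (b) needs neither monotone objective values nor the joint continuity and matching directional derivatives assumed in [8].
- One observation about the path $\Gamma_k$ replaces both the invariance of the sublevel set and the appeal to Ostrowski's theorem.

The proof also uses no lower bound on the model error, no variational principle and no limits of subgradients.

## V. Examples

Nothing in this section is needed for the proof of Theorem 1.

*Example 1 (a disconnected limit set):* Unbounded sequences with vanishing steps can have disconnected limit sets; see, e.g., [4]. We show that Algorithm 1 can generate one, even with exact steps. We prescribe the orbit and then interpolate, a standard device used recently in [10].

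We need the Glaeser–Whitney theorem [1, Thm. 3.1]. Suppose that $E\subseteq\mathbb R^n$, $f:E\to\mathbb R$ and $v:E\to\mathbb R^n$ satisfy, for all $y,z\in E$,

$$|f(z)-f(y)-v(y)^T(z-y)|\le a\|z-y\|^2,\qquad\|v(z)-v(y)\|\le a\|z-y\|.\tag{8}$$

Then $f$ extends to a differentiable function on $\mathbb R^n$ whose gradient equals $v$ on $E$ and is $ca$-Lipschitz, where $c$ is an absolute constant.

For $s\ge3$ and integers $k\ge3$, define

$$\gamma(s)=\Big(\sin\ln s,\ \ln s\cdot\cos\ln s,\ \frac1{\ln s}\Big),$$

$$y^k=\gamma(k),\qquad d^k=y^{k+1}-y^k,\qquad f_k=\sum_{i\ge k}\|d^i\|^2.$$

Write $\ell=\ln k$, and let $\lesssim$ denote inequality up to an absolute constant. From $\|\gamma'(s)\|\lesssim s^{-1}\ln s$ and $\|\gamma''(s)\|\lesssim s^{-2}\ln s$ we get

$$\|d^k\|\lesssim\ell/k,\qquad\|d^{k+1}-d^k\|\lesssim\ell/k^2,\qquad f_k\lesssim\ell^2/k.$$

Fix $j>k$ and put $r=\|y^j-y^k\|$ and $\theta=\min\{1,(j-k)/k\}$. The third coordinate shows that $\theta\lesssim\ell^2r$. Consequently,

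$$\|d^i-d^k\|\lesssim\theta\ell/k\lesssim\ell^3r/k\qquad(k\le i\le j).$$

Next consider the remainder

$$R=f_j-f_k+(d^k)^T(y^j-y^k)=\sum_{i=k}^{j-1}(d^k-d^i)^Td^i.$$

If $j\le2k$, the sum gives $|R|\lesssim\theta^2\ell^2/k$. If $j>2k$, then $\theta=1$ and $|R|\le f_k+\|d^k\|r$. In both cases $|R|\lesssim\ell^6r^2/k$. Exchanging $j$ and $k$ replaces $R$ by $(d^k-d^j)^T(y^j-y^k)-R$, which obeys the same bound.

Thus the data $f(y^k)=f_k$, $v(y^k)=-d^k$ satisfy (8) on $E=\{y^k\mid k\ge K\}$, with a constant $a$ that tends to $0$ as $K\to\infty$. For large $K$ we obtain $F:\mathbb R^3\to\mathbb R$ with a $1$-Lipschitz gradient such that $F(y^k)=f_k$ and $\nabla F(y^k)=-d^k$ for all $k\ge K$.

Take $\Omega=\mathbb R^3$, $g=0$, $h=|\cdot|$ and $\beta_k=M=1$, so that Assumption 1 holds. The model at $y^k$ is

$$\big|f_k-(d^k)^T(u-y^k)\big|+\tfrac12\|u-y^k\|^2.$$

At $u=y^{k+1}$ the argument of the absolute value is $f_{k+1}>0$, and the gradient of the model is zero. Hence $x^k=y^{K+k}$ is a run of Algorithm 1 for any $\varepsilon_0>0$.

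Along a convergent subsequence of $\{y^k\}$ the second coordinate is bounded, so $\cos\ln k\to0$. Every limit point therefore has first coordinate $\pm1$. Choosing $k=\lceil e^{\pi/2+p\pi}\rceil$ with $p$ even, and then with $p$ odd, shows that $(1,0,0)$ and $(-1,0,0)$ both belong to $\Lambda$. So $\Lambda$ is nonempty and disconnected.

*Example 2 (the first tolerance must be small):* Take $\Omega=[0,\infty)$, $g=0$, $h=|\cdot|$, $F(x)=x^2/(1+x^4)$, $\beta_k=M$ and $x^0=0$. Then $\mathcal L_\phi(\phi(x^0))=\{0\}$, and (3) admits every $x^1\ge0$ with $M(x^1)^2\le\varepsilon_0$. An inexact step can thus leave the sublevel set, contrary to [12, Lemma 4].

If $\varepsilon_0\ge4M$, take $x^1=2$ and continue with exact steps. On $[2,\infty)$ we have $F>0>F'$, so the iterates increase and this interval contains no stationary point. By Theorem 1(b), $x^k\to\infty$, and $\Lambda$ is empty.

*Example 3 (the qualification is needed):* Let

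$$g(s,t)=\sup_{a>0}\,(2as-a^2-t/a).$$

This function is closed and convex, with domain $\{t\ge0\}$. For $s>0$ we have $(2s,-1/s)\in\partial g(s,0)$. However, $\partial g(0,0)=\emptyset$, because $g(0,0)=0$ and $g(0,t)\le-t^{2/3}$ for $t>0$.

Take $\Omega=[0,1]\times\{0\}$, $F=0$, $h=|\cdot|$, $M=1$ and $\beta_k=2$. Only item 3 of Assumption 1 fails. The points $x^k=(2^{-k},0)$ satisfy (3) with $\xi^k=(0,-2^{k+1})$, but their limit does not satisfy (2).

## VI. Conclusion

Under Assumption 1, the convergence of the inexact SCP scheme of [12] follows from two model inequalities and the connectedness of the path through the iterates. The descent estimate and the stationarity of limit points need no boundedness. A bounded initial sublevel set and a small first tolerance keep the iterates bounded. The limit set is connected when it is bounded, and may be disconnected otherwise.

## References

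Result numbers refer to the arXiv versions where these are listed.

[1] A. Daniilidis, M. Haddou, E. Le Gruyer and O. Ley, "Explicit formulas for $C^{1,1}$ Glaeser–Whitney extensions of 1-Taylor fields in Hilbert spaces," *Proc. Amer. Math. Soc.*, vol. 146, 2018. arXiv:1706.01721.

[2] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria," *Math. Program.*, vol. 185, 2021. arXiv:1610.03446.

[3] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, vol. 178, 2019. arXiv:1605.00125.

[4] S. Głąb and J. Marchwicki, "On the set of limit points of conditionally convergent series," arXiv:1604.06255, 2016.

[5] J. Jauhiainen, P. Kuusela, A. Seppänen and T. Valkonen, "Relaxed Gauss–Newton methods with applications to electrical impedance tomography," arXiv:2002.08044, 2020.

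[6] Y. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance," *Optim. Methods Softw.*, vol. 22, no. 3, pp. 469–483, 2007.

[7] A. M. Ostrowski, *Solution of Equations and Systems of Equations*. Academic Press, 1966, ch. 28.

[8] M. Razaviyayn, M. Hong and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optim.*, vol. 23, no. 2, 2013. arXiv:1209.2385.

[9] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[10] M. Tao, "Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods," arXiv:2608.20859, 2026.

[11] Q. Tran Dinh and M. Diehl, "Proximal methods for minimizing the sum of a convex function and a composite function," arXiv:1105.0276, 2011.

[12] Q. Tran Dinh, I. Necoara and M. Diehl, "A dual decomposition algorithm for separable nonconvex optimization using the penalty function framework," in *Proc. 52nd IEEE Conference on Decision and Control*, Florence, 2013.
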